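\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[hyphens]{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\title{The Nash Equilibria of \textit{Baccara Chemin de Fer}\\ Dealt from an Arbitrary Shoe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethier and Lee showed by computer that the casino game \textit{baccara chemin de fer}, with a commission $\alpha\le1/10$ on Banker wins, has a unique Nash equilibrium under their Model B2, apart from rare exceptions. Their shoe consists of complete decks, as it does only before the first deal. We ask whether uniqueness persists when a single deal is made from an arbitrary shoe known to both sides.

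It does not. At the usual five percent commission, a certain 64-card remnant of six decks gives Player exactly three equilibrium strategies, and one equilibrium is better than another for both sides. However, if every card value occurs at least three times, only five of Banker's 88 types of decision can cause such behavior. When each side sees only its own total, it follows that the equilibria for such a shoe form at most 11 connected components. This bound is sharp: for every $\alpha\in(0,1/10]$ we construct (very large) shoes with exactly 11 Nash equilibria. We also show that, under Model B2, the game has the same best responses as a zero-sum game if the shoe consists of complete decks and $\alpha<9/20$, or if its proportions are close to those of complete decks and $\alpha\le1/10$. No computer is needed for the proofs.
\medskip

\noindent\textbf{Classification}: MSC primary 91A05; secondary 91A60
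\end{abstract}

\section{Introduction}

Whether Player should draw on 5 at \textit{baccara chemin de fer} is a question older than game theory. Kemeny and Snell (1957) answered it for the zero-sum parlor game, and Foster (1964), Downton and Lockwood (1975), and Ethier and G\'amez (2013) refined their analysis. We name the models as in the last of these papers. A letter specifies the method of dealing:
\begin{itemize}
\item Model A. The cards are sampled with replacement.
\item Model B. The cards are sampled without replacement.
\end{itemize}
A digit specifies what each side knows about its own first two cards:
\begin{itemize}
\item Model 1. Both sides know only the total.
\item Model 2. Player knows the total and Banker knows the two values.
\item Model 3. Both sides know the two values.
\end{itemize}

Here are the rules. Cards have values $0,1,\ldots,9$, a deck containing 16 cards of value 0 and four of each other value. Totals are computed modulo 10. Player and Banker each receive two concealed cards, and play stops at once if either total is 8 or 9 (a \textit{natural}). Otherwise Player draws a third card on 0--4, stands on 6 or 7, and has a free choice on 5. Banker sees Player's third card, if there is one, and then freely chooses whether to draw. The higher total wins one unit, and nothing is paid on a tie. In the casino game the house keeps a fraction $\alpha$ of each Banker win, so the game is not zero sum.

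Ethier and Lee (2013) found all Nash equilibria of the casino game under Model A1 for $0\le\alpha<2/5$. The work closest to ours is Ethier and Lee (2023). They proved, with computer assistance, that under Model B2 with $d$ decks and $0\le\alpha\le1/10$ the equilibrium is unique, except at no more than two values of $\alpha$ for each $d$. Even at those values Player's strategy is unique.

These results assume complete decks. At the table, however, many deals are made between shuffles. Depleted shoes have been studied by card counters (see Thorp and Walden, 1973), but for the version of the game in which all moves are mandated. For the strategic game the following question does not seem to have been raised. \textit{Is uniqueness a consequence of the rules, or of the composition of the shoe? If the latter, how many equilibria can there be?} The rules give some reason to expect uniqueness, since the two sides rank the three outcomes in opposite orders.

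By a \textit{shoe} we mean a vector $(n_0,\ldots,n_9)$ known to both sides. Under Model B, $n_c$ is the number of cards of value $c$. Under Model A, $n_c$ is a positive real number proportional to the probability of value $c$. As in the works cited, the game consists of one deal.

In Section~\ref{sec:lemmas} we isolate the five types of Banker decision that can disconnect the set of equilibria. In Section~\ref{sec:B2} we show that under Model B2 they are harmless for complete decks if $\alpha<9/20$, and for shoes of similar proportions if $\alpha\le1/10$. We then exhibit a remnant of six decks for which uniqueness fails whenever $1/20\le\alpha\le1/10$. In Section~\ref{sec:A1} we show that, under Models A1 and B1 (with at least three cards of each value), the largest possible number of components of equilibria is 11 for every $\alpha\in(0,1/10]$.

\section{Two Lemmas on Reinforcing Decisions}\label{sec:lemmas}

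Our first lemma concerns additive $2\times2^n$ bimatrix games. Unlike Ethier and Lee (2023), we use the additivity of both payoff matrices. Following player II's best response as player I's mixture varies is the idea of Foster (1964). For best-response equivalence in general, see Rosenthal (1974) and Morris and Ui (2004).

\begin{lemma}[Counting equilibria]\label{lem:count}
Suppose that player I has two pure strategies and uses the second with probability $p$. Player II chooses a subset of $\{1,\ldots,n\}$, and $y_l$ denotes the probability that it contains $l$. Assume that the expected payoffs to I and II are
\[
a(y)+p\,\Delta(y)\quad\text{and}\quad b(p)+\sum_l y_lG_l(p),
\]
where $a$ and $b$ are affine and
\[
\Delta(y)=\Delta(0)-\sum_l\tau_ly_l,\qquad G_l(p)=G_l(0)+\sigma_lp.
\]
Call $l$ \emph{reinforcing} if $\sgn\sigma_l\ne\sgn\tau_l$ and $G_l$ vanishes somewhere in $[0,1]$.

$({\rm a})$ If no $l$ is reinforcing, both players have the same best responses as in some zero-sum game. In particular, the set of Nash equilibria is a product of two convex sets.

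$({\rm b})$ If at most $r$ indices are reinforcing, the set of Nash equilibria has at most $2r+1$ connected components.
\end{lemma}

\begin{remark}
In a zero-sum game $\sigma_l=\tau_l$, and player II's reaction to an increase in $p$ discourages a further increase. At a reinforcing index it can encourage one.
\end{remark}

\begin{proof}
(a) If $\sgn\sigma_l=\sgn\tau_l$, let $\widetilde G_l$ be a positive multiple of $G_l$ with slope $\tau_l$. Otherwise $G_l$ has a constant sign $\pm$ on $[0,1]$, and we let $\widetilde G_l(p):=\pm(1+|\tau_l|)+\tau_lp$. Consider the zero-sum game in which player II receives $-p\,\Delta(0)+\sum_ly_l\widetilde G_l(p)$. The coefficient of $p$ is $-\Delta(y)$, and the coefficient of $y_l$ has the sign of $G_l(p)$. So all best responses are unchanged.

(b) Let $Z$ consist of the zeros of the nonconstant $G_l$ with $l$ reinforcing. Then $|Z|\le r$, and $[0,1]-Z$ is a union of at most $r+1$ intervals. Let $I$ be one of them. As $y$ ranges over the best responses to $p$, $\Delta(y)$ ranges over an interval $[\Delta^-(p),\Delta^+(p)]$.

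Both endpoints are nonincreasing on $I$. Indeed, if $\sgn\sigma_l=\sgn\tau_l$, the least and greatest values of $-\tau_ly_l$ over optimal $y_l$ are nonincreasing in $p$. For every other $l$, the set of optimal $y_l$ is constant on $I$.

Now $p$ belongs to an equilibrium if and only if
\[
\big(p=0\text{ or }\Delta^+(p)\ge0\big)\quad\text{and}\quad\big(p=1\text{ or }\Delta^-(p)\le0\big).
\]
The first condition defines an initial segment of $I$ and the second a final segment. Hence the set $P$ of equilibrium values of $p$ is a union of at most $r$ points and $r+1$ intervals. The set of equilibria is compact and projects onto $P$ with convex fibers, so it has as many components as $P$.
\end{proof}

We now put \textit{baccara} under Models A1, B1, and B2 into this form. Let $0\le\alpha<1$ and write
\[
\beta:=1-\alpha,\qquad\gamma:=2-\alpha,\qquad M(i):=i\bmod10.
\]
Let $f(u)$ be $\beta$, $0$, or $-1$ according as $u$ is positive, zero, or negative. Player is player I, and $p$ is his probability of drawing on 5. The indices $l$ are Banker's information sets, which we call \textit{decisions}, omitting any that cannot occur, and $y_l$ is his probability of drawing. A decision has \textit{type} $(j,k)$ if Banker's total is $j$ and Player's third card is $k$, with $k=\varnothing$ if Player stands. There are 88 types. Under Model 1 each type is a single decision.

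Suppose that Banker's total is $j$, Player's final total is $t$, and the shoe from which Banker would draw is $x=(x_0,\ldots,x_9)$. Banker's expected gain from drawing rather than standing, multiplied by $x_0+\cdots+x_9$, is
\begin{equation}\label{g}
g_j(t):=\sum_{c=0}^9x_c\big[f(M(j+c)-t)-f(j-t)\big].
\end{equation}
In particular,
\begin{equation}\label{tie}
g_j(j)=\beta H_j-L_j,\qquad H_j:=\sum_{c=1}^{9-j}x_c,\qquad L_j:=\sum_{c=10-j}^9x_c.
\end{equation}

The function $G_l(p)$ is a weighted sum of the quantities \eqref{g} over the deals leading to $l$. A deal in which Player's two-card total is 5 carries a factor $p$ if $k\ne\varnothing$ and $1-p$ if $k=\varnothing$. The other weights do not involve $p$. Player's payoff is the negative of Banker's at $\alpha=0$, so $\tau_l$ is the value of $\sigma_l$ at $\alpha=0$.

\begin{lemma}[Five types]\label{lem:five}
Let $0\le\alpha<1$. Assume Model A1, or else Model B1 or B2 with at least three cards of each value. Then every reinforcing decision has one of the types
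\[
(1,6),\quad(2,7),\quad(3,8),\quad(4,9),\quad(5,\varnothing).
\]
Moreover, a decision of one of the first four types is not reinforcing if $G_l(0)<0$.
\end{lemma}

\begin{remark}
At each of these types Banker is tied with a Player who began with 5. If a third card is only slightly more likely to raise Banker's total than to lower it, then breaking the tie is bad for both sides, and only the house gains.
\end{remark}

\begin{proof}
Let $l$ have type $(j,k)$, and let $t$ be the final total of a Player who began with 5. If $t>j$, every bracket in Equation~\eqref{g} is nonnegative, and if $t<j$, every bracket is nonpositive. Which brackets vanish does not depend on $\alpha$. Thus $\sgn\sigma_l=\sgn\tau_l$ unless $t=j$, that is, unless the type is $(5,\varnothing)$ or $(j,M(j+5))$.

In the latter case $\sigma_l$ and $\tau_l$ are sums, with the same nonnegative weights, of the quantities $\beta H_j-L_j$ and $H_j-L_j$, respectively. So $\sigma_l\le\tau_l$, and their signs can differ only if $\sigma_l\le0$. If in addition $G_l(0)<0$, then $G_l<0$ on $[0,1]$. This proves the last assertion, and it does so for every $j$.

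If $j=0$, then $L_0=0$ and $\sigma_l=\beta\tau_l$. If $j\in\{5,6,7\}$, then $k=j-5$, so a Player who began with at most 4 ends below $j$. Every term of $G_l(0)$ is then nonpositive. One term is negative, since the shoe allows Player to hold $(0,4)$ and Banker to draw a 9. Hence $G_l(0)<0$.
\end{proof}

\section{Model B2}\label{sec:B2}

We first treat shoes that are not far from complete. Suppose that $m\le n_c\le\mu$ for $1\le c\le9$, and consider two cases:
\begin{itemize}
\item[(i)] $\mu=m=4d$, $n_0=4m$, and $0\le\alpha<9/20$. The shoe is $d\ge1$ complete decks.
\item[(ii)] $m\ge6$, $\mu=3m/2$, $4m\le n_0\le6m$, and $0\le\alpha\le1/10$.
\end{itemize}
For example, case (ii) covers every remnant of six decks that retains at least two-thirds of the cards of each value. We will rule out the five types of Lemma~\ref{lem:five}. Up to a positive factor, $G_l(p)$ is obtained by removing Banker's cards and Player's third card, and summing \eqref{g} over the unordered pairs of cards that Player might hold. Pairs of total 5 carry the factor $p$ or $1-p$.

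\textit{Types $(1,6)$, $(2,7)$, and $(3,8)$.} After five cards, one of them $k$, have been dealt, we have $H_j\ge6m-4$ and $L_j\le3\mu-1$. In case (i), $L_j/H_j\le11/20<\beta$. In case (ii), $\beta H_j-L_j\ge0.9m-2.6>0$. So $\sigma_l$ and $\tau_l$ are both positive.

\textit{Type $(4,9)$.} The only positive terms of $G_l(0)$ come from Player hands of total 0. There are at most $(n_0^2+9\mu^2)/2$ of them, and each contributes $g_4(9)=x_5\le\mu$. On the other hand, drawing turns a win into a loss against $(0,4)$ if Banker draws 6, 7, or 8, against $(0,3)$ if he draws 6 or 7, and against $(0,2)$ if he draws 6. Each such combination contributes $-\gamma$, and their number is at least
\[
(n_0-1)\big[(m-1)(3m-2)+(m-1)(2m-2)+(m-2)(m-1)\big].
\]
Therefore $G_l(0)<0$ provided that
\begin{equation}\label{49}
\mu(n_0^2+9\mu^2)/2<6\gamma(n_0-1)(m-1)^2.
\end{equation}
In case (i) the left side is $12.5\,m^3$ and the right side exceeds $6\cdot\frac{15}4\cdot\frac9{16}\,m^3>12.6\,m^3$. In case (ii), $n_0+9\mu^2/n_0\le75m/8$, so the left side is less than $7.1\,m^2n_0$. The right side is at least $11.4\cdot\frac{23}{24}\cdot\frac{25}{36}\,m^2n_0>7.5\,m^2n_0$. Thus Inequality~\eqref{49} holds.

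\textit{Type $(5,\varnothing)$.} Here $-\sigma_l$ and $-\tau_l$ are proportional to the sums of $\beta H_5-L_5$ and of $H_5-L_5$ over Player's hands of total 5. If their signs differ, then $\sum(H_5-L_5)\ge0$. This is impossible in case (i), because $H_5\le4m\le5m-4\le L_5$, the last inequality being strict when Player holds $(0,5)$.

In case (ii) there are at most $n_0\mu+4\mu^2\le3.75\,mn_0$ hands of total 5, and $H_5\le6m$. So if the signs differ,
\[
\sum(\beta H_5-L_5)\ge-\alpha\sum H_5\ge-2.25\,m^2n_0.
\]
Hands of total 6 or 7 contribute nonnegative terms, and the hands $(0,6)$ alone contribute at least $(n_0-1)(m-1)(4m-2)>2.9\,m^2n_0$. Hence $G_l>0$ on $[0,1]$.

No decision is reinforcing, and Lemma~\ref{lem:count}(a) gives our first result.

\begin{theorem}\label{thm:fresh}
Under Model B2, in each of the cases {\rm(i)} and {\rm(ii)}, the casino game has the same best responses as a zero-sum game. Its Nash equilibria form a product of two convex sets, so an isolated equilibrium is the only equilibrium.
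\end{theorem}

This explains why the search of Ethier and Lee (2023), which involves 89 cases when $d=6$, never finds a second equilibrium away from the first. Once an equilibrium is known, its uniqueness is a local matter.

Next we show that the conclusion can fail later in the shoe. Let $1/20\le\alpha\le1/10$ and take the 64 cards
\begin{equation}\label{shoe}
n_0=15,\qquad n_4=24,\qquad n_5=23,\qquad n_8=2,
\end{equation}
all of which can be found in six decks. Writing 04 for $(0,4)$ and so on, the hands other than naturals are 00, 55, 48, 58, 04, 05, and 88, with totals $0,0,2,3,4,5,6$. We determine Banker's best response for $0\le p<1$.

With 88, drawing never helps and sometimes hurts, so Banker stands. With a total $j\le4$ he draws, as we now check. If $j=0$, or $k=\varnothing$, or $(j,k)$ is $(2,8)$ or $(3,8)$, drawing never hurts and sometimes helps. (In the last two cases no 8 remains.) Otherwise only an 8 can hurt, so the negative terms of $G_l$ total at most $\binom{61}2\cdot2\gamma<7320$ in absolute value. Consider the Player hands 04 if $k=0$, and those of total 0 if $k\ne0$. There are at least 299 of them, and their final total satisfies $j\le t\le j+4$. Against each, at least 43 fours and fives remain, and each of these gains at least $\beta$. Since $299\cdot43\,\beta>7320$, we have $G_l>0$.

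\begin{table}[H]
\caption{\label{tab:banker}Banker holds 05. For each Player hand and third card $k$ we list the number of such hands, followed by $g_5(t)$.\medskip}
\centering\small
\begin{tabular}{cllll}
\hline
Player & $k=0$ & $k=4$ & $k=5$ & $k=8$\\
\hline
00 & $78,\ -22\beta$ & $91,\ -24\gamma$ & $91,\ 24\beta-23$ & $91,\ 24\gamma$\\
55 & $231,\ -20\beta$ & $231,\ -22\gamma$ & $210,\ 24\beta-21$ & $231,\ 24\gamma$\\
48 & $48,\ -22\gamma$ & $46,\ 22\gamma$ & $48,\ 23\gamma$ & $24,\ -22\beta$\\
58 & $44,\ -21\gamma-\beta$ & $44,\ 23\gamma$ & $42,\ 24\gamma$ & $22,\ -21\gamma$\\
04 & $312,\ -24\gamma$ & $322,\ 22\gamma$ & $336,\ 23$ & $336,\ -22\gamma$\\
05 & $286,\ 24\beta-23$ & $308,\ 23$ & $294,\ -20\beta$ & $308,\ -21\gamma-\beta$\\
\hline
\end{tabular}
\end{table}

When Banker holds 05 we use Table~\ref{tab:banker}, whose last row carries the factor $p$. All gains in the column $k=0$ are negative. The other columns sum to
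\begin{align*}
k=4:&\quad1842\gamma+7084p>0,\\
k=5:&\quad3337+9336\beta-5880\beta p>0,\\
k=8:&\quad{-126\gamma}-528\beta-308(21\gamma+\beta)p<0.
\end{align*}
So Banker draws against 4 and 5 and stands against 0 and 8. If Player stands, he holds 88 in one way or 05 in 308 ways, and the sum is $24\gamma-308(1-p)(24\alpha-1)$. It passes from negative to positive at
\begin{equation}\label{pstar}
p^*:=1-\frac{6(2-\alpha)}{77(24\alpha-1)}\in(0,1).
\end{equation}
Thus only one Banker decision depends on $p$. Let $q$ be his probability of drawing there, that is, on 05 when Player stands.

\begin{table}[H]
\caption{\label{tab:player}Player holds a given hand 05, and Banker plays as above with $q=0$. Banker wins and ties are counted among the $60\cdot59$ ordered choices of the next two cards.\medskip}
\centering\small
\begin{tabular}{crrrrr}
\hline
Banker's & number & \multicolumn{2}{c}{Player stands} & \multicolumn{2}{c}{Player draws}\\
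hand & of hands & wins & ties & wins & ties\\
\hline
00 & 91 & 118 & 1298 & 1152 & 528\\
55 & 231 & 118 & 1180 & 1018 & 560\\
48 & 48 & 2655 & 0 & 1951 & 22\\
58 & 44 & 2655 & 0 & 1914 & 14\\
04 & 336 & 2655 & 0 & 1999 & 506\\
05 & 308 & 0 & 3540 & 937 & 1739\\
88 & 1 & 3540 & 0 & 2124 & 0\\
\hline
\multicolumn{2}{c}{weighted sum} & 1{,}177{,}876 & 1{,}481{,}018 & 1{,}480{,}238 & 884{,}708\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:player} gives Player's side of the game. For instance, if Banker holds 00 and Player draws, Banker wins in $12\cdot2+22\cdot47+2\cdot47=1152$ ways, the terms corresponding to $k=0,5,8$. Player seeks to minimize twice the number of Banker wins plus the number of ties. This quantity is $3{,}836{,}770$ if he stands and $3{,}845{,}184$ if he draws. For $q=1$ the entries $0,3540$ in row 05 become $1416,767$. Hence, up to a positive factor,
\[
\Delta=-8414+18{,}172\,q,
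\]
which vanishes at $q^*:=601/1298$.

If $p<p^*$, Banker's best response is $q=0$, and Player's reply is $p=0$. If $p^*<p<1$, Banker's best response is $q=1$, and Player's reply is $p=1$. By continuity $q=1$ is also a best response to $p=1$. So $(p,q)=(0,0)$, $(p^*,q^*)$, and $(1,1)$ are equilibria, and no other value of $p$ occurs in one.

Finally we compare payoffs, in the units of Table~\ref{tab:player}. Passing from $(0,0)$ to $(1,0)$ costs Player 8414 and adds $302{,}362$ Banker wins. Passing on to $(1,1)$ matters only when Player holds 88 and Banker holds 05. There are $15\cdot23$ such pairs of hands, which is also the number of Player hands 05, so in the same units $24\cdot59=1416$ Player wins become Banker wins. Altogether Player's payoff changes by $-11{,}246$, and Banker's by $11{,}246-303{,}778\,\alpha<0$. This proves our second result.

\begin{theorem}\label{thm:three}
Under Model B2 with the shoe \eqref{shoe} and $1/20\le\alpha\le1/10$, Player has exactly three equilibrium strategies. They are to stand on $5$, to draw on $5$, and to draw with the probability \eqref{pstar}, which is $37/154$ when $\alpha=1/20$. Both Player and Banker are strictly better off in the equilibrium $(p,q)=(0,0)$ than in the equilibrium $(1,1)$.
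\end{theorem}

Since a total of 5 has only one composition in this shoe, the theorem also holds under Model B3. The parlor game has no such examples, because all its equilibria give the same payoffs. The commission has made drawing on 5 a matter of convention.

\section{Models A1 and B1}\label{sec:A1}

Under Model 1 and the hypotheses of Lemma~\ref{lem:five}, at most five decisions are reinforcing. By Lemma~\ref{lem:count}(b) the equilibria form at most 11 components. We now fix $0<\alpha\le1/10$ and attain this bound, first under Model A1. The plan is to alternate the five decisions of Lemma~\ref{lem:five} with $(1,1)$, $(2,2)$, $(3,3)$, and $(4,4)$, so that $\Delta$ changes sign each time Banker's best response changes.

Under Model A1 the vector $x$ in Equation~\eqref{g} is the shoe itself. We take
\begin{equation}\label{x}
x=\big(1,\ \e,\ \e^{22},\ \e^5,\ \xi_4\e^6,\ \xi_5\e^7,\ \xi_6\e^{15},\ \e^{27},\ \e^{21},\ \beta\e+\xi_9\e^2\big).
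\end{equation}
Here $\e\downarrow0$, and the parameters $\xi_4,\xi_5,\xi_6,\xi_9$, to be chosen below, will have positive limits. All estimates are uniform in $p\in[0,1]$. A quantity has \textit{order} $\pm\e^a$ if its ratio to $\pm\e^a$ has a finite positive limit.

The weight of the two-card total $i$ is $s_i:=\sum_{M(a+b)=i}x_ax_b$, and
\begin{gather*}
s_0\sim1,\qquad s_1\sim2\e,\qquad s_2\sim\e^2,\qquad s_3\sim2\e^5,\qquad s_4\sim2(1+\xi_4)\e^6,\\
s_5\sim2(\xi_4+\xi_5)\e^7,\qquad s_6\sim2\xi_5\e^8,\qquad s_7\sim2\xi_4\e^{11}.
\end{gather*}

\textit{Banker's gains.} Equation~\eqref{g} shows that $g_j(M(j+r))+\gamma L_j$ equals $x_r+\gamma\sum_{c>r}x_c$ for $1\le r\le9$, and $\beta\sum_{c\ge1}x_c$ for $r=0$. Neither expression involves $j$. So, with $\psi(r):=g_2(M(2+r))$,
\begin{equation}\label{shift}
g_j(M(j+r))=\psi(r)-\gamma(L_j-L_2).
\end{equation}
For the shoe \eqref{x},
\begin{gather*}
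\psi(0)\sim-\xi_9\e^2,\quad\psi(1)\sim\e,\quad\psi(2)\sim\gamma\e^5,\quad\psi(3)\sim\e^5,\quad\psi(4)\sim\xi_4\e^6,\\
\psi(5)\sim\xi_5\e^7,\quad\psi(6),\psi(7),\psi(8)=O(\e^{15}),\quad\psi(9)\sim-\beta^2\e,
\end{gather*}
and the leading terms of $L_j-L_2$ for $j=1,\ldots,7$ are
\begin{equation}\label{L}
-\e^{21},\quad0,\quad\e^{27},\quad\xi_6\e^{15},\quad\xi_5\e^7,\quad\xi_4\e^6,\quad\e^5.
\end{equation}

Define
\[
w(p):=\sum_{i=0}^4s_i+ps_5,\qquad\Psi_h(p):=\sum_{i=0}^4s_i\psi(i+h)+ps_5\psi(5+h).
\]
Dropping positive factors, we have
\begin{align}
G_{j,k}(p)&=\Psi_h(p)-\gamma(L_j-L_2)w(p),\qquad h:=M(k-j),\label{Gjk}\\
G_{j,\varnothing}(p)&=(1-p)s_5g_j(5)+s_6g_j(6)+s_7g_j(7).\label{Gj}
\end{align}
The preceding estimates give
\begin{equation}\label{Psi}
\begin{gathered}
\Psi_1\sim\e,\qquad\Psi_2\sim\gamma\e^5,\qquad\Psi_3\sim\e^5,\qquad\Psi_4\sim\xi_4\e^6,\\
\Psi_6\sim-2\beta^2\e^6,\quad\Psi_7\sim-\beta^2\e^3,\quad\Psi_8\sim-2\beta^2\e^2,\quad\Psi_9\sim-\beta^2\e,
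\end{gathered}
\end{equation}
and
\begin{equation}\label{Psi05}
\Psi_0=(2-\xi_9)\e^2+O(\e^3),\qquad\Psi_5=\big[\xi_5-2\beta^2(1+\xi_4)\big]\e^7+O(\e^8).
\end{equation}

Table~\ref{tab:moves} displays the moves that will turn out to be optimal. Let $y^*$ be the strategy that follows the table, draws at $(1,1)$, $(1,6)$, and $(2,7)$, draws with probability $1/2$ at $(2,2)$, and stands at the other five starred decisions.

\begin{table}[H]
\caption{\label{tab:moves}Banker's moves for the shoe \eqref{x}, with D for draw and S for stand. The nine starred decisions depend on $p$.\medskip}
\centering\small
\begin{tabular}{ccccccccc}
\hline
Banker's & \multicolumn{7}{c}{$h=M(k-j)$} & \\
total $j$ & 0 & 1 & 2 & 3 & 4 & 5 & 6--9 & $k=\varnothing$\\
\hline
0 & D & D & D & D & D & D & D & D\\
1--4 & $*$ & D & D & D & D & $*$ & S & D\\
5 & S & D & D & D & D & S & S & $*$\\
6 & S & D & D & D & S & S & S & S\\
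7 & S & D & S & S & S & S & S & S\\
\hline
\end{tabular}
\end{table}

\textit{Player's gain.} Let $g_j^0$ be $g_j$ with $f$ replaced by $\sgn$, and put $X:=\sum_cx_c=1+O(\e)$. Every value of $g_j^0$ is $O(\e)$. Up to a positive factor, $\Delta=\sum_{j=0}^7s_j\Delta_j$, where
\begin{equation}\label{Delta}
\Delta_j:=X\big[g_5^0(j)+y_{j,\varnothing}\,g_j^0(5)\big]-\sum_{k=0}^9x_k\,y_{j,k}\,g_j^0(M(5+k)).
\end{equation}
The term $g_5^0(j)$ is Player's gain from drawing against a Banker who stands on $j$, and the other terms account for Banker's draws. We evaluate Equation~\eqref{Delta} at $y^*$.

For $j=0$ Banker always draws, so $\Delta_0=\sum_{k,c}x_kx_c\,\theta(k,c)$ with
\[
\theta(k,c):=\sgn(M(5+k)-c)-\sgn(5-c).
\]
Considering whether each of $k$ and $c$ is below, at, or above 5, we find $\theta(k,c)+\theta(c,k)=-\delta_{k,5}-\delta_{c,5}$. Thus $\Delta_0=-Xx_5$.

For $j=1,2,3,4$ the bracket in Equation~\eqref{Delta} equals, respectively,
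\[
\xi_4\e^6+O(\e^7),\qquad\e^5+O(\e^6),\qquad O(\e^5),\qquad\alpha\e+O(\e^2),
\]
and the sum involves only $j\le k\le j+5$. For $j=1$ the sum is $O(\e^8)$, because $g_1^0(t)=O(\e^7)$ for $t\ge6$ and $x_5,x_6=O(\e^7)$. For $j=2,3$ it is $O(\e^6)$, and for $j=4$ it is $O(\e^2)$. For $j\ge5$ we have $s_j\Delta_j=O(\e^8)$. Therefore
\begin{equation}\label{Dstar}
\Delta(y^*)=\big[-\xi_5+2\xi_4+1+2\alpha(1+\xi_4)\big]\e^7+O(\e^8).
\end{equation}

Changing the move at a starred decision changes $\Delta$, in absolute value, by
\begin{equation}\label{J}
\begin{aligned}
J_{j,j}&:=s_jx_j\,g_j^0(j+5)\sim\xi_5\e^7s_jx_j,\\
J_{j,j+5}&:=s_jx_{j+5}\,g_j^0(j)\sim\alpha\e\,s_jx_{j+5},\\
J_{5,\varnothing}&:=Xs_5\,g_5^0(5)\sim\alpha\e\,s_5,
\end{aligned}
\end{equation}
where $1\le j\le4$.

\textit{Choice of the parameters.} We impose the four equations
\begin{equation}\label{tune}
\begin{gathered}
\Psi_0(\tfrac12)=0,\qquad\Psi_5(\tfrac12)=\tfrac12\gamma x_7w(\tfrac12),\\
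\Delta(y^*)=0,\qquad J_{1,6}=J_{3,3}+\tfrac12J_{4,4}.
\end{gathered}
\end{equation}
After division by $\e^2$, $\e^7$, $\e^7$, and $\e^{17}$, respectively, they are polynomial equations in $\e$ and the parameters. By \eqref{Psi05}, \eqref{Dstar}, and \eqref{J}, at $\e=0$ they reduce to
\[
\xi_9=2,\quad\xi_5=2\beta^2(1+\xi_4),\quad\xi_5=2(1+\alpha)(1+\xi_4)-1,\quad\alpha\xi_6=\xi_5.
\]
Since $1+\alpha-\beta^2=\alpha(3-\alpha)\ne0$, this linear system is nonsingular. Its solution is
\[
\xi_4=\frac1{2\alpha(3-\alpha)}-1,\quad\xi_5=\frac{\beta^2}{\alpha(3-\alpha)},\quad\xi_6=\frac{\xi_5}\alpha,\quad\xi_9=2,
\]
which is positive for $0<\alpha\le1/10$. By the implicit function theorem, Equations~\eqref{tune} have a solution for all small $\e$ that converges to this one. We use it from now on.

\textit{The unstarred decisions.} For $j=0$, and for $j\le4$ with $k=\varnothing$, drawing never hurts and sometimes helps. For $j\ge1$ and $h\notin\{0,5\}$, the signs claimed in Table~\ref{tab:moves} follow from \eqref{L}, \eqref{Gjk}, and \eqref{Psi}, with one exception. At $(j,k)=(7,9)$ the leading terms cancel, and we use instead
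\[
G_{7,9}\le s_0g_7(9)+s_1g_7(0)=s_0x_2-\beta s_1x_3<0.
\]

The slopes of $\Psi_0$ and $\Psi_5$ are $s_5\psi(5)$ and $s_5\psi(0)$. By Equations~\eqref{tune}, both functions are therefore $O(\e^9)$ on $[0,1]$. Since $L_j-L_2\ge x_5$ for $j\ge5$, Banker stands when $j\ge5$ and $h\in\{0,5\}$.

By Equation~\eqref{shift}, $g_j(j)\sim-2\e^2$ for $1\le j\le7$. So all terms of $G_{7,\varnothing}$ are nonpositive and the last two are negative. In $G_{6,\varnothing}$ the only positive term has order $\e^{12}$, while $s_6g_6(6)$ has order $-\e^{10}$. Thus every unstarred move is strictly optimal for all $p\in[0,1]$.

\textit{The starred decisions.} Let $1\le j\le4$. By Equations~\eqref{Gjk} and \eqref{tune},
\begin{align*}
G_{j,j}(p)&=-\gamma w(\tfrac12)(L_j-L_2)+(p-\tfrac12)s_5g_j(j+5),\\
G_{j,j+5}(p)&=\gamma w(\tfrac12)\big[\tfrac12x_7-(L_j-L_2)\big]+(p-\tfrac12)s_5g_j(j).
\end{align*}
The slopes have orders $\e^{14}$ and $-\e^9$, respectively. Also, by Equation~\eqref{Gj},
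\[
G_{5,\varnothing}(p)=\big[2\xi_5-4(1-p)(\xi_4+\xi_5)+o(1)\big]\e^9,
\]
whose zero is $1-\xi_5/[2(\xi_4+\xi_5)]+o(1)$ and so has a limit in $(\frac12,1)$. Using \eqref{L}, we find that the nine zeros $p_l$ lie in $(0,1)$ in the order shown in Table~\ref{tab:jumps}.

As $p$ increases through $p_l$, Banker starts drawing if $l$ is $(j,j)$ or $(5,\varnothing)$, and he stops drawing if $l$ is $(j,j+5)$. By Equation~\eqref{Delta}, $\Delta$ falls by $J_l$ at each $(j,j)$ and rises by $J_l$ at the other five decisions. The orders of these jumps come from \eqref{J}.

\begin{table}[H]
\caption{\label{tab:jumps}The nine changes in Banker's best response, listed by increasing $p_l$. Nonzero entries are orders as $\e\downarrow0$. Before the first change, $\Delta$ has order $-\e^8$.\medskip}
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cccc}
\hline
decision $l$ & $p_l-\frac12$ & jump of $\Delta$ & $\Delta$ after the jump\\
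\hline
$(4,9)$ & $-\e^6$ & $+\e^8$ & $+\e^9$\\
$(1,1)$ & $-\e^7$ & $-\e^9$ & $-\e^{27}$\\
$(3,8)$ & $-\e^{18}$ & $+\e^{27}$ & $+\e^{31}$\\
$(2,2)$ & $0$ & $-\e^{31}$ & $-\e^{31}$\\
$(2,7)$ & $+\e^{18}$ & $+\e^{30}$ & $+\e^{30}$\\
$(3,3)$ & $+\e^{13}$ & $-\e^{17}$ & $-\e^{17}$\\
$(1,6)$ & $+\e^{12}$ & $+\e^{17}$ & $+\e^{19}$\\
$(4,4)$ & $+\e$ & $-\e^{19}$ & $-\e^{19}$\\
$(5,\varnothing)$ & $+1$ & $+\e^8$ & $+\e^8$\\
\hline
\end{tabular}
\end{table}

To obtain the last column, note that $y^*$ is a best response to $p=\frac12$ and that $\Delta(y^*)=0$. So $\Delta$ equals $\frac12J_{2,2}$ just before $p=\frac12$ and $-\frac12J_{2,2}$ just after. Moving to the left, each jump dominates the sum of those already crossed. The same holds to the right at $(2,7)$ and $(3,3)$. The last of Equations~\eqref{tune} then gives the values $\pm\frac12J_{4,4}+O(\e^{30})$ after $(1,6)$ and $(4,4)$, respectively. The jump at $(5,\varnothing)$ again dominates.

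Now fix a small $\e$. At each $p_l$ exactly one mixture of Banker's two best responses makes $\Delta=0$, which gives nine equilibria. At every other $p\in(0,1)$ Banker's best response is unique and $\Delta\ne0$, so there is no equilibrium. Since $\Delta<0$ at $p=0$ and $\Delta>0$ at $p=1$, each endpoint gives one pure equilibrium. There are 11 in all.

This count depends only on finitely many strict inequalities among the coefficients of the $G_l$ and of $\Delta$, so it survives small perturbations of those coefficients. It therefore holds for an open set of shoes under Model A1 and, after rescaling, for some shoe $(n_0,\ldots,n_9)$ of positive integers. Under Model B1 with the shoe $(Nn_0,\ldots,Nn_9)$, the probability of each deal converges to its Model A1 value as $N\to\infty$. So the count holds there for large $N$, and we arrive at our main result.

\begin{theorem}\label{thm:eleven}
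Assume Model A1, or Model B1 with at least three cards of each value. For every such shoe and every $0\le\alpha<1$, the Nash equilibria of the casino game form at most $11$ connected components. For every $0<\alpha\le1/10$ there is a nonempty open set of shoes under Model A1, and there are infinitely many shoes under Model B1, for which the game has exactly $11$ Nash equilibria.
\end{theorem}

In the parlor game the equilibria form a single component, whatever the shoe. Thus the maximum jumps from 1 to 11 as soon as the commission is positive. The construction also shows that none of the five types can be dropped from Lemma~\ref{lem:five}.

\section{Summary}

Uniqueness of equilibrium at casino \textit{baccara chemin de fer} depends on the shoe. If every value occurs at least three times, the equilibria under Models A1, B1, and B2 can be disconnected only through five types of decision, at each of which Banker considers breaking a possible tie. Under Model B2 these decisions are harmless for complete decks when $\alpha<9/20$, and for shoes of similar proportions when $\alpha\le1/10$. For a certain remnant of six decks at the usual commission, one of them produces two equilibria that both sides rank the same way.

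Under Models A1 and B1 the five decisions allow at most 11 components, and exactly 11 equilibria occur for every $0<\alpha\le1/10$. The shoes that we use for this are far larger and more lopsided than any in a casino. We have not determined the maximum over remnants of six decks. Nor have we determined it under Model B2, where the five types comprise 27 decisions and our lemmas give the bound 55.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{12pt}\setlength{\itemindent}{-12pt}\setlength{\itemsep}{0pt}}

\item Downton, F. and Lockwood, C. (1975) Computer studies of baccarat, I: Chemin-de-fer. \textit{J. Roy. Statist. Soc., Ser. A} \textbf{138} (2) 228--238.

\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} (4) 711--737.

\item Ethier, S. N. and Lee, J. (2013) Casino \textit{baccara chemin de fer} as a bimatrix game. \url{https://arxiv.org/abs/1308.1481v1}.

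\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. \url{https://arxiv.org/abs/2308.00118}.

\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} (2) 124--130.

\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} (7) 465--469.

\item Morris, S. and Ui, T. (2004) Best response equivalence. \textit{Games Econom. Behav.} \textbf{49} (2) 260--287.

\item Rosenthal, R. W. (1974) Correlated equilibria in some classes of two-person games. \textit{Internat. J. Game Theory} \textbf{3} (3) 119--128.

\item Thorp, E. O. and Walden, W. E. (1973) The fundamental theorem of card counting with applications to trente-et-quarante and baccarat. \textit{Internat. J. Game Theory} \textbf{2} (1) 109--119.

\end{list}

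\end{document}
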